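# The E-step in spike and slab sparse principal component analysis: its exact cost and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The PX-CAVI algorithm of Ning and Ning fits a spike and slab model for sparse principal component analysis by adding an E-step to coordinate ascent. Its accompanying contraction theory concerns a variational posterior that has no such step. We determine what the step costs and show how to avoid that cost. Let $p=n^{a+o(1)}$, let the rank $r$ be fixed, and let $\rho$ be the smallest spike-to-noise ratio. With the default prior odds, every fixed point near the truth attains the contraction rate if $\rho>2a/r$. If $\rho<2a/r$, there are exponentially many attracting fixed points with false discoveries. We find the exact exponent of the worst error, and show that the usual PCA initialization can produce it. We then give a corrected iteration of the same cost. From any crude sparse start, it recovers all inclusion probabilities of the exact posterior in $O(\log\log n)$ steps, for sparsity $s\le n^{1-c}$ and with no lower bound on the nonzero loadings. For $s\le n^{1/2-c}$, it recovers the entire posterior on the $2^p$ supports in total variation.

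## 1 Introduction

Sparse principal component analysis (SPCA) summarizes $p$ variables by a few components that involve only $s$ of them. Sparsity restores consistency when $p$ is large relative to the sample size $n$ (Johnstone and Lu, 2009), and iterative thresholding gives fast point estimates (Ma, 2013). A Bayesian analysis also supplies the probability that each variable takes part in the components. Posterior contraction is known for several priors (Pati et al., 2014; Gao and Zhou, 2015), and Xie (2021) gave a distributional approximation. Computing the inclusion probabilities is a separate problem, since each is a sum over exponentially many supports.

Ning and Ning (2021) placed a spike and slab prior on the rows of the loadings matrix. They obtained the contraction rate $\sqrt{s\log p/n}$ for a mean-field variational posterior, and proposed parameter-expanded coordinate ascent variational inference (PX-CAVI). Ohn and Lin (2024) adopted this algorithm for sparse factor models. However, the theorem and the algorithm concern different objects. In the theorem, the latent scores are integrated out and the objective is optimized globally. The algorithm handles the scores by an E-step and stops at a fixed point. We ask what is lost in this passage, and whether an equally cheap iteration can compute the posterior itself.

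The closest algorithmic result is due to Datta et al. (2025), who studied the convergence of CAVI for Bayesian PCA without sparsity and with $p\le n$. In fixed dimension, factorizing over latent variables is known to understate variances (Wang and Titterington, 2005; Han and Yang, 2019). For $p\asymp n$ and parameters drawn from the prior, Ghorbani et al. (2019) proved that naive mean field can be unstable when the signal is too weak for any estimator. The remedy there is to remove the feedback of each variable on itself, an idea of Thouless et al. (1977). It also underlies message passing for SPCA (Sharp and Rattray, 2010; Deshpande and Montanari, 2014), and our correction is in the same spirit.

In this paper, we show that the feedback changes rates of convergence even when consistent estimation is easy. An included variable helps to form the scores against which it is tested, so staying in the model takes less evidence than entering it. We locate both thresholds and derive a sharp phase transition for the fixed points near the truth. We also follow the iterates from the PCA initialization.

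We then show that a corrected update has a unique limit over all crude sparse starts, and that this limit reproduces the exact posterior inclusion probabilities. The true loadings are deterministic, and any number of them may lie at the selection boundary. To our knowledge, earlier guarantees for variational SPCA at sublinear sparsity give neither the convergence of the iterates nor the accuracy of these probabilities. The proofs use the leave-one-out technique (El Karoui et al., 2013; Abbe et al., 2020), which Sáenz and Sur (2026) applied to posterior marginals in generalized linear models.

Section 2 gives the model and the prior. Section 3 describes the two algorithms, Section 4 states the results, and Section 5 concludes. The proofs are in Appendix A, and the published results they use are stated in Appendix B.

## 2 Model and priors

### 2.1 The spiked covariance model

We observe independent vectors
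$$X_i=\theta w_i+\epsilon_i,\qquad w_i\sim\mathcal N(0,I_r),\quad \epsilon_i\sim\mathcal N(0,I_p),\qquad i=1,\dots,n,$$
where $w_i$ and $\epsilon_i$ are independent. The noise variance is known and scaled to one. Write $\theta=U\Lambda^{1/2}$, with $U'U=I_r$ and $\Lambda=\operatorname{diag}(\rho_1,\dots,\rho_r)$, where $\rho_1\ge\dots\ge\rho_r=\rho>0$. The nonzero rows of $\theta$ form a set $S$ of size $s$. The rows in $N=S^c$ are called null.

Let $X$ be the $n\times p$ data matrix, $\widehat\Sigma=X'X/n$, and $\Sigma=I+\theta\theta'$. Loadings are identified only up to rotation, so we use
$$\operatorname{dist}(m,\theta)=\min_{O'O=I_r}\|mO-\theta\|_F .$$
The $j$th row of a loadings matrix $m$ is the row vector $m_j$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm.

### 2.2 The spike and slab prior

We reserve $\theta$ for the truth and write $\vartheta$ for the parameter. Its rows are independent under the prior, with
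$$\gamma_j\sim\operatorname{Bernoulli}\Big(\frac{\alpha}{1+\alpha}\Big),\qquad \vartheta_j\mid\gamma_j\sim\gamma_j\,\mathcal N(0,I_r/\lambda)+(1-\gamma_j)\,\delta_0 .$$
This is the normal slab recommended by Ning and Ning. It is unchanged by averaging over their latent rotation. Their updates use fixed prior odds $\alpha$, with default value $1/(p+1)$. We denote the exact posterior by $\Pi(\cdot\mid X)$.

## 3 Variational inference

Both algorithms maintain a law $\prod_j[z_j\mathcal N(u_j,M)+(1-z_j)\delta_0]$. Its mean $m$ and the sum $J$ of its row covariances are
$$m_j=z_ju_j,\qquad J=\sum_j\big\{z_j(1-z_j)u_j'u_j+z_jM\big\}.\tag{1}$$

### 3.1 The PX-CAVI algorithm

> **Algorithm 1 (PX-CAVI).** Given $(m,J)$, repeat the following steps.
>
> 1. **E-step.** Set $V=(I+m'm+J)^{-1}$, $\Omega=XmV$, and $D=\Omega'\Omega/n+V$.
> 2. **Updating the rows.** Set $\widetilde M=(nD+\lambda I)^{-1}$, $\widetilde u=X'\Omega\widetilde M$, and
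> $$\operatorname{logit}z_j=\log\alpha+\tfrac12\log\det(\lambda\widetilde M)+\tfrac12\widetilde u_j\widetilde M^{-1}\widetilde u_j'.$$
> 3. **Reduction.** Set $u=\widetilde uR$ and $M=R'\widetilde MR$, where $R=D^{1/2}O$ and $O$ is orthogonal. Update $(m,J)$ by (1).

The logit printed by Ning and Ning has an additional constant $(1-r)/2$, which can be absorbed into $\alpha$. Their $O$ comes from a singular value decomposition. The update is equivariant under rotations, so this choice affects neither $z$ nor $mm'$. Fixed points and convergence are therefore understood up to rotation. A fixed point is *attracting* if the iterates converge to it from a neighborhood.

Taking $R=O$ gives ordinary CAVI. All results on Algorithm 1 hold for both versions.

### 3.2 The corrected algorithm

Define
$$B=\Lambda(I+\Lambda)^{-1},\qquad L=2\log(1/\alpha)+r\log(n/\lambda),\qquad y=\sqrt n\,(\widehat\Sigma-I)\theta\Lambda^{-1}.$$
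The matrix $y$ is used only in the analysis. For a small row, $y_j$ is approximately $\mathcal N(\sqrt n\,\theta_j,B^{-1})$, and $I-B$ is the fraction of missing information of Dempster et al. (1977).

As motivation, hold all rows other than $j$ at the truth. Algorithm 1 then acts approximately as
$$\sqrt n\,u_j\ \longleftarrow\ y_jB+\sqrt n\,z_ju_j(I-B).$$
An included row settles at $y_j$, and an excluded row at $y_jB$. The algorithm thus compares either $\|y_j\|^2$ or $\|y_jB\|^2$ with $L$, according to its history. We will see that the posterior uses the intermediate quantity $y_jBy_j'$. The next algorithm removes the feedback term and restores the precision $nB$.

> **Algorithm 2 (corrected update).** Given $m$, repeat the following steps.
>
> 1. **Updating the spikes.** Set $\widehat\Lambda=\{m'(\widehat\Sigma-I)m\}^{1/2}$ and $\widehat B=\widehat\Lambda(I+\widehat\Lambda)^{-1}$.
> 2. **Updating the rows.** Set $u=(\widehat\Sigma-I)m\widehat\Lambda^{-1}$, $M=(n\widehat B+\lambda I)^{-1}$, and
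> $$\operatorname{logit}z_j=\log\alpha+\tfrac12\log\det(\lambda M)+\tfrac12u_jM^{-1}u_j'.$$
> 3. **Updating the mean.** Set $m_j=z_ju_j$, and rotate if orthogonal columns are wanted.

An iteration of either algorithm costs $O(npr)$ operations.

## 4 Asymptotic properties

We make two assumptions throughout.

**Assumption 1 (Dimensions).** The rank $r$ and the matrix $\Lambda$ are fixed, $\log p/\log n\to a\in(0,\infty)$, and $s\le\min(n^{1-c_0},p/2)$ for some $c_0>0$.

No lower bound is placed on the nonzero rows. The algorithms are given $r$, but not $s$ or $\Lambda$.

**Assumption 2 (Hyperparameters).** The precision $\lambda$ is fixed, $\alpha\le1/p$, and $\log(1/\alpha)/\log p\to\nu\in[1,\infty)$.

The default odds have $\nu=1$. The behavior of Algorithm 1 is governed by
$$\zeta=a-\frac{\rho}{1+\rho}\Big(\nu a+\frac r2\Big),\qquad\text{which equals }\ \frac{a-r\rho/2}{1+\rho}\ \text{ when }\nu=1 .$$

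We write "w.h.p." for "with probability tending to one under $\theta$". Constants $c,C$, and those implied by $\lesssim$, may depend on the fixed quantities and change from line to line. A *false discovery* is a null row with $z_j>1/2$.

### 4.1 Fixed points of the PX-CAVI algorithm

The first theorem shows that every selection compatible with the two thresholds is stable.

**Theorem 4.1.** *Fix $\delta\in(0,1)$. There is $c>0$ such that the following holds w.h.p. for any set $A$ chosen as a function of $y$, with failure probability tending to zero uniformly over such functions. If $|A|\le cn/\log n$ and*
$$\|y_j\|^2\ge(1+\delta)L\quad(j\in A),\qquad \|y_jB\|^2\le(1-\delta)L\quad(j\notin A),\tag{2}$$
*then Algorithm 1 has an attracting fixed point with $z_j\ge1-n^{-c}$ on $A$ and $z_j\le n^{-c}$ off $A$. It satisfies*
$$|A\setminus S|\,\frac{\log n}{n}\lesssim\operatorname{dist}(m,\theta)^2,\qquad \operatorname{dist}(m,\theta)^2+\|J\|^2\lesssim|A\cup S|\,\frac{\log n}{n}.$$

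The next theorem determines the worst error near the truth.

**Theorem 4.2.** *Fix $\delta>0$, and then a sufficiently small $\eta>0$. Let $\mathcal F$ be the set of fixed points of Algorithm 1 with $\operatorname{dist}(m,\theta)+\|J\|\le\eta$. The following hold w.h.p.*

*(i) Every member of $\mathcal F$ satisfies $n\operatorname{dist}(m,\theta)^2\le Cs\log n+n^{\zeta+\delta}$.*

*(ii) Suppose $\zeta>\delta$, and put $k=\lfloor\min(n^{\zeta-\delta},cn/\log n)\rfloor$. Then $\mathcal F$ contains at least $2^{k-1}$ attracting fixed points with distinct selected sets. Each has at least $k$ false discoveries and satisfies $n\operatorname{dist}(m,\theta)^2\gtrsim k\log n$.*

Thus all nearby fixed points attain the contraction rate when $\zeta<0$. If $0<\zeta<1$ and $s\le n^{\zeta}$, the worst squared error is $n^{\zeta-1+o(1)}$, as $n\to\infty$ and then $\eta\to0$. If $\zeta>1$, every fixed neighborhood of the truth contains inconsistent attracting fixed points. For $r=\rho=\nu=1$, the two transitions occur at $p=n^{1/2}$ and $p=n^{5/2}$. The lower bounds come from null rows, so they also hold for the loss in the projection matrix.

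Ning and Ning initialize at ordinary PCA, with all $z_j=1$ and small row covariances. We use the maximum likelihood scaling of Tipping and Bishop (1999): the columns of $m^{(0)}$ are the leading $r$ eigenvectors of $\widehat\Sigma-I$, multiplied by the square roots of their eigenvalues. We take $M^{(0)}\preceq I/n$.

**Theorem 4.3.** *Suppose that $a<1$, $s=n^{o(1)}$, and $\zeta>0$. Fix $\delta>0$ and start Algorithm 1 as above. W.h.p., for all $1\le t\le n^{(1-a)/2}$, iterate $t$ has between $n^{\zeta-\delta}$ and $n^{\zeta+\delta}$ false discoveries, and*
$$\operatorname{dist}(m^{(t)},\theta)^2\ge n^{\zeta-\delta-1}.$$
*If $\zeta<1/2$, this holds for all $t\ge1$.*

The simulations of Ning and Ning have spike-to-noise ratios of at least 10 and $2\log p/\log n<3.2$. They lie in the region $\zeta<0$, which is consistent with the insensitivity to initialization reported there.

### 4.2 Convergence and accuracy of the corrected algorithm

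Algorithm 2 has no such transition.

**Theorem 4.4.** *There is $c>0$ such that, w.h.p., Algorithm 2 has a fixed point $(m^\circ,z^\circ)$ with $\operatorname{dist}(m^\circ,\theta)\lesssim\sqrt{s\log n/n}$ and the following property. From every $m^{(0)}$ that has at most $cn/\log n$ nonzero rows and satisfies $\operatorname{dist}(m^{(0)},\theta)\le c$, the iterates converge to this fixed point. For $t\ge C\log\log n$,*
$$\operatorname{dist}(m^{(t)},m^\circ)+\sum_j|z_j^{(t)}-z_j^\circ|\le 1/n .$$

The start may depend on the data. If $a<1$, ordinary PCA qualifies. If $s\le n^{1/2-c}$, then for any $a$ one can apply PCA to the variables with $\widehat\Sigma_{jj}>1+C\sqrt{\log n/n}$, as in Johnstone and Lu (2009). Indeed, by Lemma A.1(a) this rule keeps no null row, and the rows it omits have total squared norm $O(s\sqrt{\log n/n})=o(1)$.

We now compare the limit with the exact posterior.

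**Theorem 4.5.** *W.h.p.,*
$$\max_{j\le p}\big|z_j^\circ-\Pi(\gamma_j=1\mid X)\big|\lesssim\sqrt{s/n}\,\log^3n,\tag{3}$$
$$\sum_{j\in N}\big\{z_j^\circ+\Pi(\gamma_j=1\mid X)\big\}\lesssim n^{-1/5},\tag{4}$$
$$\Big\|\Pi(\gamma\in\cdot\mid X)-\bigotimes_{j\le p}\operatorname{Bernoulli}(z_j^\circ)\Big\|_{\rm TV}\lesssim\frac{s\log^3n}{\sqrt n}+n^{-1/10}.\tag{5}$$

For $s\le n^{1/2-c}$, diagonal thresholding followed by Algorithm 2 therefore computes the whole posterior on supports, up to a vanishing error. By (4), the false discoveries in Section 4.1 are not inherited from the posterior.

The proof shows that both probabilities in (3) are uniformly close to the logistic function of
$$h_j^\circ=\tfrac12\big(y_jBy_j'-L-\log\det B\big).\tag{6}$$
This has a consequence for PX-CAVI at every fixed $\rho$. A variable whose posterior inclusion probability stays away from 0 and 1 has $y_jBy_j'=L+O(1)$. Since $\|B\|<1$, it satisfies both inequalities in (2) for small $\delta$. By Theorem 4.1, one attracting fixed point gives all such variables probability tending to 0, and another gives them probability tending to 1. Both attain the contraction rate.

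## 5 Conclusion and discussion

The E-step in PX-CAVI replaces the selection threshold of the posterior by two thresholds. Below a sharp signal level, the gap between them changes the rate of estimation. Above that level, it still leaves borderline variables to be decided by the initialization. The corrected update removes the gap and recovers the posterior inclusion probabilities.

Our results are asymptotic and assume a normal slab, known noise variance, and fixed rank and spikes. We have not run numerical experiments or studied fixed points far from the truth. It remains open whether any product law can approximate the posterior on supports in total variation, uniformly in $\theta$, when $s\gg\sqrt n$.

## Appendix A. Proofs of Theorems 4.1–4.5

Put $E=\widehat\Sigma-\Sigma$ and $V_0=I-B=(I+\Lambda)^{-1}$. For $T\supseteq S$ and a matrix $\Delta$ with $p$ rows, define
$$\|\Delta\|_T=\|\Delta_T\|_F+\sum_{j\notin T}\|\Delta_j\|,\qquad \|\Delta\|^T=\max\Big\{\|\Delta_T\|_F,\ \max_{j\notin T}\|\Delta_j\|\Big\}.$$
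Then $\|\Delta\|^T\le\|\Delta\|_F\le\|\Delta\|_T$ and $\|\Delta_1'\Delta_2\|_F\le\|\Delta_1\|_T\|\Delta_2\|^T$. Also, $\|\Delta\|_T$ decreases as $T$ grows. For any index set $G$, let $\eta_G=\sqrt{|G|\log n/n}$, and set
$$\varepsilon=\eta_S,\qquad \omega_j=\|y_j\|+\sqrt{\log n},\qquad \psi_j=n^{1/4}e^{(y_jBy_j'-L)/2}.$$

### A.1 Preliminary lemmas

**Lemma A.1.** *For each fixed $\delta>0$, the following hold w.h.p.*

*(a) For all $G$, $\|E_{GG}\|\lesssim\eta_G+\eta_G^2$. If $\eta_T\lesssim1$, then $\|E\Delta\|^T\lesssim\eta_T\|\Delta\|_T$ and $\|X\Delta\|_F\lesssim\sqrt n\|\Delta\|_T$ for all $\Delta$.*

*(b) $\max_j\|y_j-\sqrt n\,\theta_j\|\lesssim\sqrt{\log n}$, and $\max_{j\in N}y_jBy_j'\le(2+o(1))\log p$.*

*(c) $\sum_{j\in N}\psi_j\le n^{-1/5}$.*

*(d) $\sum_{j\in N}\min\{1,e^{(\|y_j\|^2-L)/2}\}\le n^{\zeta+\delta}$. If $\zeta>\delta$, then for a small fixed $\delta'>0$, at least $2n^{\zeta-\delta}$ null rows have $\|y_j\|^2\ge(1+\delta')L$.*

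*Proof.* The first bound in (a) follows from (B1) and a union bound. For the others, split $\Delta$ into $\Delta_T$ and single rows, and apply that bound to $T$ enlarged by at most two indices. The first bound in (b) follows by applying (B1) to $(X_{ij},U'X_i)$.

Given the columns in $S$, the null rows of $y$ are independent centered Gaussians with covariance $\Lambda^{-1}\theta'\widehat\Sigma\theta\Lambda^{-1}=B^{-1}+O(\varepsilon)$. This gives the rest of (b). Part (c) follows from Markov's inequality, because
$$\mathbb E\big[e^{\chi_r^2/2}1\{\chi_r^2\le3\log p\}\big]\lesssim(\log p)^{r/2},\qquad pe^{-L/2}\lesssim n^{-1/2},\qquad \varepsilon\log p\to0 .$$

For (d), let $b=\rho/(1+\rho)$, so that $pe^{-bL/2}=n^{\zeta+o(1)}$. For $0<b'<b$, we have $\min(1,e^x)\le e^{b'x}$, and the conditional mean of $e^{b'\|y_j\|^2/2}$ is bounded. Apply Markov's inequality with $b'$ near $b$. Finally, the last coordinate of $y_j$ has variance $1/b+o(1)$. The required count therefore dominates a binomial variable with mean $n^{\zeta-O(\delta')+o(1)}$. ∎

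From now on, fix the rotation in each update by requiring $\theta'u$ to be symmetric positive definite. The updates use the data only through $\widehat\Sigma$, so they can be run with another symmetric matrix $\Psi$ in its place. Put $\iota=0$ for Algorithm 1, and $\iota=1$, $J=0$ for Algorithm 2. Both have the form
$$u=(\Psi-\iota I)mH,\qquad \operatorname{logit}z_j=h_j:=\tfrac12(u_jM^{-1}u_j'-L-\phi).$$
Here $H$ is $r\times r$, and $\phi$ equals $\log\det(D+\lambda I/n)$ or $\log\det(\widehat B+\lambda I/n)$. Dots denote derivatives along a path of $(m,J,\Psi)$, and
$$\Theta=\|\dot m\|_T+\|\dot J\|+\|\dot\Psi m\|^T.$$

**Lemma A.2.** *There is $q<1$, with $q=0$ for Algorithm 2, such that the following holds for sufficiently small $\eta\ge n^{-1/2}$. Suppose that $\|m-\theta\|_T+\|J\|\le\eta$ and that $\|(\Psi-\Sigma)\Delta\|^T\le\eta\|\Delta\|_T$ for all $\Delta$. Then $(H,nM,\phi)$ is within $C\eta$ of $(V_0,I,0)$ for Algorithm 1, and of $(\Lambda^{-1},B^{-1},\log\det B)$ for Algorithm 2. Moreover,*
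$$\|\dot u\|^T\le(q+C\eta)\|\dot m\|_T+C\|\dot J\|+C\|\dot\Psi m\|^T,\qquad n\|\dot M\|+|\dot\phi|\lesssim\Theta .$$
*At $(m,J)=(\theta,0)$, we have $\|u-\theta\|^T\lesssim\eta$.*

*Proof.* The triple $(H,nM,\phi)$ is a function of
$$Y=\big(m'm,\ J,\ m'\Psi m,\ \theta'(\Psi-\iota I)m,\ 1/n\big),$$
which has fixed dimension. This function is smooth near the population point $(m,J,\Psi,1/n)=(\theta,0,\Sigma,0)$. There it takes the stated values, and $u=\theta$. By the duality of the two norms, $Y$ is within $C\eta$ of its population value, and $\|\Psi m-\Sigma\theta\|^T\lesssim\eta$. The chain rule now gives all the claims, provided that the population derivative $\dot m\mapsto\dot u$ has operator norm at most $q$ for the Frobenius norm.

For Algorithm 2, the population output $\theta\,\theta'm(m'\theta\theta'm)^{-1/2}$ is a rotation of $\theta$. Hence $q=0$.

For Algorithm 1, a direction with $U'\dot m=0$ gives $\dot u=\dot mV_0$. For the remaining directions, write $m=UK$, $u=UK^+$, and $Q=KK'$. With expansion, substitution gives
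$$(Q^+)^{-1}=V_0+V_0^2+V_0Q^{-1}V_0,\qquad\text{so}\qquad \dot Q^+_{kl}=\frac{\dot Q_{kl}}{(1+\rho_k)(1+\rho_l)} .$$
Without expansion, $K^+-K=(I+Q)^{-1}(\Lambda-Q)KVD^{-1}$ before rotation. The multiplier of $\dot Q_{kl}$ is then $(1+\rho_k\rho_l)/\{(1+\rho_k)(1+\rho_l)\}$. All these multipliers lie in $(0,1)$.

Now $\dot Q_{kl}=\sqrt{\rho_l}\dot K_{kl}+\sqrt{\rho_k}\dot K_{lk}$. Our choice of rotation makes $(\dot K^+_{kl},\dot K^+_{lk})$ proportional to $(\sqrt{\rho_l},\sqrt{\rho_k})$. On each such pair, the derivative is thus an orthogonal projection followed by the corresponding multiplier. ∎

We record four consequences in the setting of Lemma A.2.

*Logistic bounds.* Since $h_j\ge cn\|u_j\|^2-C\log n$, for $0\le k\le3/2$,
$$(1-z_j)(1+n\|u_j\|^2)^k\lesssim\log^kn,\qquad |\dot h_j|\lesssim n\|u_j\|\|\dot u_j\|+(1+n\|u_j\|^2)\Theta.\tag{7}$$

*The row equation.* When $\Psi=\widehat\Sigma$, put $\Delta=m-\theta$ and $e=\sqrt n(\widehat\Sigma-I)\Delta$. Then
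$$\sqrt n\,u_jH^{-1}=(1-\iota)\sqrt n\,m_j+y_j\Lambda+e_j .\tag{8}$$
For null rows, $e_j=\sqrt n(E\Delta)_j$.

*Quiet rows.* Call a null row *quiet* if $h_j<\log\psi_j$. By Lemma A.1(b), there is $c_1>0$ such that this holds whenever
$$(u_jM^{-1}u_j')^{1/2}\le(y_jBy_j')^{1/2}+c_1\sqrt{\log n}.\tag{9}$$
Quiet rows have $n\|u_j\|^2\lesssim\log n$. By Lemma A.1(c), their total contribution to $\sum_jz_j(1+n\|u_j\|^2)^{3/2}$ is at most $n^{-1/6}$.

*A counting bound.* For Algorithm 1 and each $\delta>0$, there is $\delta_1>0$ with the following property. If $\eta\le\delta_1$ and $\sqrt n\|u_j\|\le\|y_j\|+\delta_1\sqrt{\log n}+v_j$ on a set $G\subseteq N$, then
$$\sum_{j\in G}z_j(1+n\|u_j\|^2)\le n^{\zeta+\delta}+C_\delta\sum_{j\in G}v_j^2 .\tag{10}$$
Indeed, rows with $v_j\le\delta_1\sqrt{\log n}$ have $z_j\le n^{C\delta_1}\min\{1,e^{(\|y_j\|^2-L)/2}\}$ and $n\|u_j\|^2\lesssim\log n$. Lemma A.1(d), with $\delta/2$, bounds their contribution. Each remaining row contributes at most $C_\delta v_j^2$.

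The last lemma controls each row of $e$. Let $\mathcal S_T$ be the convex set of symmetric $\Psi$ with $\|(\Psi-\Sigma)\Delta\|^T\le C_0\eta_T\|\Delta\|_T$ for all $\Delta$, where $C_0$ is a large constant.

**Lemma A.3.** *Let $T\supseteq S$ and a map $\Psi\mapsto m(\Psi)$ on $\mathcal S_T$ depend on the data only through $y$. Suppose that*
$$\|m(\Psi)-\theta\|_T\lesssim\eta_T,\qquad \|m(\Psi_1)-m(\Psi_2)\|_T\le K\|(\Psi_1-\Psi_2)m(\Psi_1)\|^T,$$
*where $K\ge1$ and $K\eta_T$ is sufficiently small. Then w.h.p., uniformly over such choices, $m=m(\widehat\Sigma)$ satisfies*
$$\|e_j\|\lesssim\eta_T(\omega_j+\sqrt n\|\Delta_j\|)\qquad\text{for all }j.$$

*Proof.* Write $\eta=\eta_T$. On an enlarged probability space, $X=XUU'+\Xi(I-UU')$, where $\Xi$ is a standard Gaussian matrix independent of $XU$. Let $P$ project onto the columns of $XU$. Then $y$ is a function of $XU$ and $P\Xi$.

Fix $j$, and let $f$ be the $j$th column of $I-UU'$. Put $\xi=(I-P)\Xi_{\cdot j}$ and $X^0=X-\xi f'$. Condition on $XU$, $P\Xi_{\cdot j}$, and the other columns of $\Xi$. This fixes $X^0$ and $y$, and leaves $\xi\sim\mathcal N(0,I-P)$. Define
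$$\Psi^0=(X^0)'X^0/n+ff',\qquad g=(X^0)'\xi/n,\qquad \tau=\|\xi\|^2/n-1 .$$
Then $\widehat\Sigma-\Psi^0=gf'+fg'+\tau ff'$ and $f'\theta=g'\theta=0$.

We work on the event of Lemma A.1. Each additional Gaussian bound below fails with probability $o(1/p)$. First, $\max_i|g_i|+|\tau|\lesssim\sqrt{\log n/n}$. Thus $\|g\|^T\lesssim\eta$, and both $\widehat\Sigma$ and $\Psi^0$ lie in $\mathcal S_T$. The matrix $\Delta^0=m(\Psi^0)-\theta$ is fixed by the conditioning, so
$$\|g'\Delta^0\|\lesssim\sqrt{\log n}\,\|X^0\Delta^0\|_F/n\lesssim\eta\sqrt{\log n/n}.$$
The Lipschitz hypothesis gives
$$\|g'(\Delta-\Delta^0)\|\lesssim\eta\|\Delta-\Delta^0\|_T\lesssim K\eta\,(\eta\|f'\Delta\|+\|g'\Delta\|).$$
Since $K\eta$ is small, it follows that $\|g'\Delta\|\lesssim\eta(\sqrt{\log n/n}+\|f'\Delta\|)$.

Next, $X_{\cdot j}-\xi=(XU-\Xi U)U_j'+P\Xi_{\cdot j}$ has norm $O(\omega_j)$. Also $f'\Delta=\Delta_j+O(\eta\omega_j/\sqrt n)$. The claim follows by inserting these bounds into
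$$(\widehat\Sigma\Delta)_j=(X_{\cdot j}-\xi)'X\Delta/n+g'\Delta+(1+\tau)f'\Delta .\qquad∎$$

### A.2 Proof of Theorem 4.1

Let $T=A\cup S$. We construct a fixed point of a clipped update, and then show that the clipping is inactive. Replace $h_j$ by
$$\max(h_j,\delta L/4)\ \text{ on }A,\qquad \min(h_j,-\delta L/4)\ \text{ on }S\setminus A,\qquad \min(h_j,\log\psi_j)\ \text{ off }T.$$
Call the resulting probabilities $\bar z_j$, and put $\beta_j=|\bar z_j-1\{j\in A\}|$. Then $\beta_j\le n^{-c}$ on $T$, and $\beta_j\le\psi_j$ off $T$. Where the clipping is inactive, $\beta_j(1+n\|u_j\|^2)^{3/2}$ obeys the same bounds up to a factor $C\log^{3/2}n$. Where it is active, $\bar z_j$ is constant.

By (7), on $T$ the derivatives of $\beta_ju_j$ and $\beta_j/\sqrt n$ are $O\{n^{-c}(\|\dot u_j\|+\Theta/\sqrt n)\}$. Off $T$, they are $O(\psi_j\Theta\log^{3/2}n)$. Differentiate (1), and use Cauchy–Schwarz, Lemma A.1(c), and $|T|=o(n)$. The updated state satisfies
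$$\|\dot m^+\|_T\le\|\dot u\|^T+o(\Theta),\qquad \|\dot J^+\|=o(\Theta).$$
By Lemma A.2, the clipped update is a contraction on a fixed small ball around $(\theta,0)$, in the norm $\|m\|_T+C_1\|J\|$ with $C_1$ large. This holds uniformly over $\Psi\in\mathcal S_T$.

The update moves $(\theta,0)$ by $O(\eta_T)$. This follows from the last claim of Lemma A.2, from (7) on $A$, and from the bound $\|\theta_j\|^2\lesssim\log n/n$ on $S\setminus A$ implied by (2) and Lemma A.1(b). There is therefore a fixed point within $C\eta_T$ of $(\theta,0)$. The derivative bound in $\Psi$ and the contraction property verify the hypotheses of Lemma A.3, with $K$ constant.

Take $\Psi=\widehat\Sigma$. At the fixed point, (8) reads
$$\sqrt n\,u_j\{\Lambda+(1-\bar z_j)I+O(\eta_T)\}=y_j\Lambda+e_j .\tag{11}$$
Hence $\sqrt n\|\Delta_j\|\lesssim\omega_j+\|e_j\|$, and Lemma A.3 yields $\|e_j\|\lesssim\eta_T\omega_j$. Up to an error $O\{(\eta_T+o(1))\omega_j\}$, the row $\sqrt n\,u_j$ thus equals $y_j$ on $A$ and $y_jB$ off $A$.

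For small $c$, (2) now gives $h_j>\delta L/4$ on $A$ and $h_j<-\delta L/4$ on $S\setminus A$. Rows off $T$ satisfy (9), since $\|y_jB\|^2\le y_jBy_j'$. The clipped and original updates therefore agree near the fixed point, which is attracting. Finally,
$$\operatorname{dist}(m,\theta)^2\ge\|m_N\|_F^2\gtrsim|A\setminus S|L/n .\qquad∎$$

### A.3 Proof of Theorem 4.2

(i) Rotate a member of $\mathcal F$ so that $\|\Delta\|_F+\|J\|\le\eta$. We first show that it is nearly sparse. Put $W=\Omega\widetilde M^{1/2}$ and $x=X'W$. Then $\|W\|\le1$ and $u_jM^{-1}u_j'=\|x_j\|^2$. Since $D\succeq V\succeq cI$, we also have $\phi\ge-C$ and $\sqrt n\|u_j\|\lesssim\|x_j\|$.

For a set $G$ of $k$ null columns, consider the supremum of $\|X_{\cdot G}'W\|_F$ over $n\times r$ matrices with $\|W\|\le1$. It is a 1-Lipschitz function of $X_{\cdot G}$, with mean at most $\sqrt r(\sqrt n+\sqrt k)$. Let $k_0=\lceil C_2n/\log n\rceil$. By (B2) and a union bound, w.h.p., for all such $W$ and all $k\ge k_0$, the $k$th largest null value of $\|x_j\|$ is at most
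$$\sqrt{rn/k}+\sqrt r+\sqrt{2\log(p/k)+4}.$$
For $C_2$ large, its square is at most $2\log(p/k)+\frac12\log n$. The corresponding $z_j$ is at most $Cn^{-1/4}/k$. Thus $\sum\|m_j\|=o(n^{-1/2})$ over all but $k_0$ null rows.

Lemma A.1(a) now gives $\|X\Delta\|_F\lesssim\sqrt n\,\eta$. Consequently,
$$D=I+O(\eta),\qquad \|W-X\theta V_0/\sqrt n\|_F\lesssim\eta .$$
For null $j$, we have $x_j-y_jB=X_{\cdot j}'(W-X\theta V_0/\sqrt n)$. On any set of at most $n/\log n$ rows, these vectors have total squared norm $O(n\eta^2)$. Hence only $O(\eta^2n/\log n)$ of them have norm above $c_1\sqrt{\log n}$. Let $T$ consist of these rows and $S$. All other rows are quiet, and $\eta_T+\|\Delta\|_T\lesssim\eta$.

By (7), $\theta'u=\theta'm+O(\varepsilon)=\Lambda+O(\eta)$. A further rotation by $I+O(\eta)$ therefore puts the fixed point in the convention of Lemma A.2. Let
$$\Gamma=\sum_{j\in N}z_j(1+n\|u_j\|^2).$$
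Equation (11), with $z_j$ in place of $\bar z_j$, gives $\sqrt n\|u_j\|\le(1+C\eta)\|y_j\|+C\|e_j\|$. Apply (10) on $T\setminus S$, and then Lemma A.1(a), to obtain
$$\Gamma\le n^{\zeta+\delta/2}+C_\delta\eta^2n\|\Delta\|_T^2+o(1).\tag{12}$$

By (1) and (7), $\|J\|\lesssim\varepsilon^2+\Gamma/n$. Since $\|J\|\le1$, also $\|J\|\lesssim\varepsilon+\sqrt{\Gamma/n}$. The update at $(\theta,0)$ has error $O(\varepsilon)$ on $S$. Comparing with it by Lemma A.2, and using (7), gives
$$\|\Delta_S\|_F\le(q+C\eta)\|\Delta\|_T+C\|J\|+C\varepsilon .$$
Moreover, $\|\Delta\|_T\le\|\Delta_S\|_F+\sqrt{\Gamma/n}+o(n^{-1/2})$. Hence $n\|\Delta\|_T^2\lesssim s\log n+\Gamma$. For small $\eta$, (12) proves (i).

(ii) Choose $\delta'$ as in Lemma A.1(d), so small that $\delta'<1-\|B\|$ and $\|B\|^2(1+\delta')\le1-\delta'$. Let
$$A_0=\{j:\|y_jB\|^2>(1-\delta')L\}.$$
This set satisfies (2) with $\delta'$, and $A_0\subseteq S$ by Lemma A.1(b).

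Take the first $2k$ null rows with $\|y_j\|^2\ge(1+\delta')L$. Add to $A_0$ the first $k$ of them and any subset of the other $k$. This defines $2^k$ functions of $y$ whose values satisfy (2). The expected fraction for which Theorem 4.1 fails tends to zero, so w.h.p. at least half yield fixed points. These belong to $\mathcal F$ when $c$ is small. ∎

### A.4 Proof of Theorem 4.3

We may take $\delta$ small. Let $T=\{1,\dots,p\}$ and $\eta=\eta_T\le n^{-c}$, so that both norms are the Frobenius norm. Weyl's inequality and (B3) give $\|\Delta^{(0)}\|_F\lesssim\eta$ after optimal rotation. Also $\|J^{(0)}\|\le p/n$. Lemma A.2 and (7) give
$$\|\Delta^{(t+1)}\|_F\le(q+o(1))\|\Delta^{(t)}\|_F+C\|J^{(t)}\|+C\eta,\qquad \|J^{(t+1)}\|\lesssim\eta^2 .$$
By induction, $\|\Delta^{(t)}\|_F\lesssim\eta$ for all $t$.

Write $x_j^{(t)}=\sqrt n\,u_j^{(t)}$ for null $j$. The law of $X$ is invariant under rotations of its null columns, and PCA is equivariant. Each column of $e_N^{(0)}$ is therefore spherically symmetric. Its norm is $O(\sqrt n\,\eta^2)$, so w.h.p.
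$$\max_{j\in N}\|e_j^{(0)}\|\lesssim\sqrt n\,\eta^2\sqrt{\log n/p}=o(1).$$
The eigenvector equation $(\widehat\Sigma-I)m^{(0)}=m^{(0)}(m^{(0)})'m^{(0)}$ then gives $x_j^{(0)}=y_j+o(1)$ uniformly.

Put $w^{(0)}=0$ and $w^{(t)}=\sqrt n\,E_{NN}m_N^{(t)}$ for $t\ge1$. The contribution of $S$ to $e_j^{(t)}$ is $O(\eta\sqrt{s\log n})=o(1)$. Thus (8) gives, uniformly in $j$ and $t$,
$$x_j^{(t+1)}=z_j^{(t)}x_j^{(t)}V_0+y_jB+O\big(\eta\|x_j^{(t)}\|+\|w_j^{(t)}\|\big)+o(1).\tag{13}$$
Run this recursion from $y_j$, with the same $z_j^{(t)}$ but without error terms. Since $V_0+B=I$, each coordinate stays between zero and the corresponding coordinate of $y_j$. Comparing the two recursions gives, for some $q_1<1$,
$$\|x_j^{(t)}\|\le\|y_j\|+o(1)+C\sum_{\tau<t}q_1^{t-\tau}\|w_j^{(\tau)}\|.$$

Let $\Gamma_t$ be the value of $\Gamma$ at time $t$. We have $\|w^{(t)}\|_F^2\lesssim\eta^2\Gamma_t$, so (10) yields
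$$\Gamma_t\le n^{\zeta+\delta/2}+C_\delta\eta^2\max_{1\le\tau<t}\Gamma_\tau .$$
Hence $\Gamma_t\le2n^{\zeta+\delta/2}$ for all $t\ge1$. This proves the upper bound.

At least $2n^{\zeta-\delta}$ null rows have $\|y_j\|^2\ge(1+\delta')L$. Suppose that such a row has $\|w_j^{(\tau)}\|\le1$ for all $\tau<t$. Induction in (13) gives $\|x_j^{(\tau)}-y_j\|\le C$ and $z_j^{(\tau)}\ge1-n^{-c}$ for all $\tau\le t$. For $t\le n^{(1-a)/2}$ and $\delta<(1-a)/4$, the number of rows violating the supposition is at most
$$\sum_{\tau<t}\|w^{(\tau)}\|_F^2\lesssim t\eta^2n^{\zeta+\delta/2}=o(n^{\zeta-\delta}).$$
If $\zeta+\delta<1/2$, no row ever violates it, because $\|w_j^{(\tau)}\|\lesssim\sqrt{\log n/n}\,\Gamma_\tau=o(1)$. Each surviving row contributes at least $cL/n$ to $\|m_N^{(t)}\|_F^2$. ∎

### A.5 Proof of Theorem 4.4

*The fixed point.* Take $T=S$, and replace each null logit by $\min(h_j,\log\psi_j)$. For an unclipped row, (7) gives
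$$\|\dot m_j^+\|\lesssim\log n\,\big(\|\dot u_j\|+\Theta\sqrt{\log n/n}\big).\tag{14}$$
The null rows contribute $O(n^{-1/6}\Theta)$ in total to $\|\dot m^+\|_S$. By Lemma A.2 with $q=0$, the clipped update has Lipschitz constant $o(1)$ on a ball $\|m-\theta\|_S\le C\varepsilon$, for every $\Psi\in\mathcal S_S$. By (7), it moves $\theta$ by $O(\varepsilon)$. It therefore has a fixed point in such a ball, and Lemma A.3 applies with $K\lesssim\log n$.

Take $\Psi=\widehat\Sigma$. Equation (8) gives $\sqrt n\|\Delta_j\|\lesssim\omega_j+\|e_j\|$, so $\|e_j\|\lesssim\varepsilon\omega_j$. Hence $\sqrt n\,u_j^\circ=y_j+O(\varepsilon\omega_j)$. All null rows satisfy (9), so the clipping is inactive, and
$$\operatorname{logit}z_j^\circ=h_j^\circ+O(\varepsilon\omega_j^2).\tag{15}$$

*Convergence.* Suppose that $d=\|m-m^\circ\|_T$ and $\eta=d+\eta_T$ are small for some $T\supseteq S$. After rotation, this holds at the start with $T=S\cup\operatorname{supp}(m^{(0)})$. Lemma A.2 gives
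$$\|u-u^\circ\|^{T'}\lesssim\eta d\qquad\text{whenever }T'\supseteq T\text{ and }\eta_{T'}\le2\eta .$$
Let $G$ be the set of null rows with $\sqrt n\|u_j-u_j^\circ\|>(c_1/2)\sqrt{\log n}$. Every $G'\subseteq G$ with $\eta_{G'}\le\eta$ satisfies $\eta_{G'}\lesssim\eta d$. Since $d$ is small, this forces $\eta_G\lesssim\eta d$.

Put $T^+=S\cup G$. Rows off $T^+$ satisfy (9) along the segment joining the two values of $(u,M,\phi)$. They therefore contribute $O(n^{-1/6}d)$ to $d^+=\|m^+-m^\circ\|_{T^+}$. On $T^+$ we may use either the first bound in (7) or (14). This gives
$$\eta_{T^+}\le\varepsilon+C\eta d,\qquad d^+\lesssim\min\{\eta d+\varepsilon,\ \eta d\log n\}+n^{-1/6}d .$$
The first term in the minimum shows that $\eta^+\lesssim\varepsilon+\eta^2+n^{-1/6}\eta$. Thus $\eta\lesssim\varepsilon$ after $O(\log\log n)$ steps. By the second term, each later step multiplies $d$ by at most $n^{-c}$.

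By (7), $\sum_j|z_j-z_j^\circ|$ is at most a fixed power of $n$ times the preceding value of $d$. A bounded number of further steps therefore gives the stated accuracy. ∎

### A.6 Proof of Theorem 4.5

*Localization.* Put $\bar\varepsilon=\sqrt{s/n}\log^2n$. Let $\mathcal C$ be the set of $\vartheta$ that have at most $s\log^2n$ nonzero rows and satisfy $\operatorname{dist}(\vartheta,\theta)\le\bar\varepsilon$. We first show, by the usual prior mass and testing argument, that w.h.p.
$$\Pi(\mathcal C^c\mid X)\le e^{-(s\log^2n)/2}.\tag{16}$$

The matrices with support $S$ and $\|\vartheta-\theta\|_F\le n^{-1/2}$ have prior mass at least $e^{-Cs\log n}$. Their log likelihood ratios against $\theta$ have bounded second moments. By Jensen's and Markov's inequalities, the integrated likelihood ratio is at least $e^{-C's\log n}$ w.h.p.

The prior probability of $k$ or more nonzero rows is at most $1/k!$. For any remaining $\vartheta\notin\mathcal C$, (B3) supplies a unit vector $v$, with at most $2s\log^2n$ nonzero entries, such that $|v'(\vartheta\vartheta'-\theta\theta')v|\gtrsim\bar\varepsilon$. The event in Lemma A.1(a) forces $|v'Ev|=o(\bar\varepsilon)$. By a chi-square tail bound, this event has probability at most $2e^{-cn\bar\varepsilon^2}$ under $\vartheta$. The likelihood ratio integrated over $\mathcal C^c$, times the indicator of this event, thus has expectation $O(e^{-s\log^2n})$. Markov's inequality proves (16).

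*The conditional odds of one row.* Fix $j$ with $\|\theta_j\|\le\bar\varepsilon$. Write $\vartheta^0$ and $\theta^0$ for the matrices with row $j$ set to zero. Let $\mathcal D_j\supseteq\mathcal C$ be defined by
$$|\operatorname{supp}\vartheta^0|\le s\log^2n,\qquad \operatorname{dist}(\vartheta^0,\theta^0)\le\bar\varepsilon,\qquad \|\vartheta_j\|\le2\bar\varepsilon .$$
Let $\mu_j$ be the posterior law of $\vartheta^0$ given only the other columns $X_{-j}$, conditioned on the first two requirements.

Put $V=\{I+(\vartheta^0)'\vartheta^0\}^{-1}$ and $\Omega=X\vartheta^0V$. If $\vartheta_j=t$, then $X_{\cdot j}$ given $X_{-j}$ has law $\mathcal N(\Omega t',(1+\tau)I_n)$, where $\tau=tVt'$. Its log likelihood ratio against $t=0$ is
$$\ell(t)=\frac n2\Big\{\frac{\widehat\Sigma_{jj}\tau}{1+\tau}-\log(1+\tau)\Big\}+\frac{2X_{\cdot j}'\Omega t'-\|\Omega t'\|^2}{2(1+\tau)} .$$
Given $\vartheta^0$ and $\mathcal D_j$, the posterior odds of $\gamma_j=1$ are
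$$\mathcal O_j=\alpha\int_{\|t\|\le2\bar\varepsilon}e^{\ell(t)}\,\mathcal N(0,I/\lambda)(dt).$$
The posterior law of $\vartheta^0$ given $\mathcal D_j$ is proportional to $(1+\mathcal O_j)\,d\mu_j$.

The odds are invariant under rotation of $\vartheta^0$, so we may assume $\|\vartheta^0-\theta^0\|_F\le\bar\varepsilon$. Let $\Omega_*$ be the value of $\Omega$ at $\theta^0$. Lemma A.1(a), applied to $X_{-j}$, gives uniformly
$$\|\Omega-\Omega_*\|_F\lesssim\sqrt n\,\bar\varepsilon,\qquad \Omega'\Omega/n=B+O(\bar\varepsilon).$$
Under the truth, $X_{\cdot j}=\Omega_*\theta_j'+\xi$, where $\xi\sim\mathcal N(0,(1+o(1))I_n)$ is independent of $X_{-j}$. Put $w=\xi'(\Omega-\Omega_*)/\sqrt n$. We have $\widehat\Sigma_{jj}=1+O(\bar\varepsilon)$ and $\sqrt n(\widehat\Sigma\theta^0)_j=y_j\Lambda-\sqrt n(\widehat\Sigma_{jj}-1)\theta_j$. Hence
$$X_{\cdot j}'\Omega/\sqrt n=y_jB+w+O(\bar\varepsilon\omega_j).$$

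Set $x=\sqrt n\,t$, and use $2\|w\|\|x\|\le\bar\varepsilon\|x\|^2+\|w\|^2/\bar\varepsilon$. Then
$$\ell(t)=y_jBx'-\tfrac12xBx'+O\big(\bar\varepsilon\|x\|^2+\bar\varepsilon\omega_j^2+\|w\|^2/\bar\varepsilon\big).$$
The range of $x$ contains a ball of radius $\sqrt n\,\bar\varepsilon/2$ around $y_j$. On this range, the slab density is constant up to a factor $1+O(\bar\varepsilon^2)$. Gaussian integration gives
$$\log\mathcal O_j=h_j^\circ+O\big(\bar\varepsilon\omega_j^2+\|w\|^2/\bar\varepsilon\big).\tag{17}$$

For fixed $X_{-j}$ and $\vartheta^0$, the vector $w$ is centered Gaussian with covariance $O(\bar\varepsilon^2)$. Since $\mu_j$ does not depend on $\xi$, Fubini's theorem and Markov's inequality show that, w.h.p., $\int e^{c\|w\|^2/\bar\varepsilon^2}d\mu_j\le p^2$ for all the rows under consideration. Therefore
$$\mu_j\big\{\|w\|^2/\bar\varepsilon>C\bar\varepsilon(\log n+v)\big\}\le e^{-v},\qquad v\ge0 .\tag{18}$$
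Combining (17) and (18), we obtain
$$\operatorname{logit}\Pi(\gamma_j=1\mid\mathcal D_j,X)=\log\int\mathcal O_j\,d\mu_j=h_j^\circ+O(\bar\varepsilon\omega_j^2).\tag{19}$$

*The marginals.* Call a row *strong* if $\omega_j^2>C_3\log n$, with $C_3$ large. By Lemma A.1(b), strong rows belong to $S$, and all other rows have $\|\theta_j\|\le\bar\varepsilon$.

For a strong row, (15) gives $1-z_j^\circ\le n^{-2}$. Also $\Pi(\gamma_j=0\mid X)\le n^{-2}$. If $\|\theta_j\|\le\bar\varepsilon$, this follows from (16) and (19). Otherwise $\gamma_j=0$ implies $\vartheta\notin\mathcal C$, and (16) suffices.

For the other rows, (15), (16), and (19) give an error $O(\bar\varepsilon\log n)$. This proves (3). For null rows, the same equations bound both probabilities by $\psi_j+\Pi(\mathcal C^c\mid X)$. Lemma A.1(c) then gives (4).

*The joint law.* Let $Q_j=\operatorname{Bernoulli}(z_j^\circ)$ and $Q=\bigotimes_jQ_j$. Let $f$ be the posterior density of $\gamma$ with respect to $Q$. The squared total variation distance is at most $1-(\mathbb E_Q\sqrt f)^2=\operatorname{Var}_Q\sqrt f$. Write $\operatorname{Hel}^2$ for the sum of squared differences between square roots of probabilities. By (B4),
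$$\operatorname{Var}_Q\sqrt f\le\sum_j\mathbb E_{\Pi(\cdot\mid X)}\operatorname{Hel}^2\big(\Pi(\gamma_j\in\cdot\mid\gamma_{-j},X),\,Q_j\big).$$
For Bernoulli laws, $\operatorname{Hel}^2$ is at most twice the absolute difference of the success probabilities. Hence the null rows contribute $O(n^{-1/5})$ by (4), and the strong rows contribute $O(s/n^2)$.

At most $s$ rows remain. By convexity, we may condition further on $\vartheta^0$ and on the indicator of $\mathcal D_j$. The complement of $\mathcal D_j$ is negligible by (16). On $\mathcal D_j$, the squared Hellinger distance is at most $(\log\mathcal O_j-\operatorname{logit}z_j^\circ)^2$. By (17) and (19), the posterior density of $\vartheta^0$ given $\mathcal D_j$, relative to $\mu_j$, is at most $Ce^{C\|w\|^2/\bar\varepsilon}$. Equations (15), (17), and (18) now bound each remaining term by $C\bar\varepsilon^2\log^2n$.

The sum is $O(s^2\log^6n/n+n^{-1/5})$, which proves (5). ∎

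## Appendix B. Auxiliary results

**(B1)** (Vershynin, 2018, Theorem 4.6.1.) With probability at least $1-2e^{-x}$, the sample covariance of $n$ independent $\mathcal N(0,\Sigma_0)$ vectors in $\mathbb R^k$ is within $C\|\Sigma_0\|\{\sqrt{(k+x)/n}+(k+x)/n\}$ of $\Sigma_0$ in spectral norm.

**(B2)** (Boucheron et al., 2013, Theorem 5.6; Vershynin, 2018, Theorem 7.3.1.) A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $x$ with probability at most $e^{-x^2/2}$. A standard Gaussian $n\times k$ matrix has expected spectral norm at most $\sqrt n+\sqrt k$.

**(B3)** (Tu et al., 2016, Lemma 5.4.) For every $p\times r$ matrix $\vartheta$,
$$\operatorname{dist}(\vartheta,\theta)^2\le\frac{\|\vartheta\vartheta'-\theta\theta'\|_F^2}{2(\sqrt2-1)\rho}.$$

**(B4)** (Efron–Stein inequality; Boucheron et al., 2013, Theorem 3.1.) Under a product law, every square-integrable $g$ satisfies $\operatorname{Var}g\le\sum_j\mathbb E\operatorname{Var}_jg$, where $\operatorname{Var}_j$ is the variance in coordinate $j$ with the others fixed.
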